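# Learning from the Vehicles You Meet: Minimax Rates for Multi-Agent Pessimistic Reinforcement Learning on Data-Dependent Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected Autonomous Vehicles (CAVs) can share experience with vehicles in radio range. Probably Approximately Correct (PAC) analyses credit this with a speed-up of $I/\chi$ for $I$ vehicles whose communication graph is covered by $\chi$ cliques, but they treat the graph as independent of the data. Who is in range depends on what happened on the road, so shared experience is a selected sample. We determine the minimax cost of this selection for reinforcement learning with a general finite model class $\mathcal M$, $k$ rounds of exchange and partial coverage $C$. If vehicles hand over only their latest episode, pooling can be inconsistent, and the best possible use of the shared data pays $C^2$ in place of $C$. Over all protocols and all data-dependent mobility, with one transition per round and density-ratio coverage, the optimal suboptimality per vehicle is of order
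$$\sqrt{\frac{C\chi\ln|\mathcal M|}{Ik}}+\frac{C\ln\chi}{k}.$$
Under model-based coverage the second term is replaced by its square root. One algorithm attains both rates. It rests on a new concentration inequality: after a suitable reweighting, an adaptive network does no more harm than erasing $\ln\chi$ of the $k$ rounds.

## 1 Introduction

A fleet drives far more than any of its members, which makes shared experience attractive for Model-Based Reinforcement Learning (MBRL). Wen, Li, Xu and Zhao [1] pursue this idea in `MA-PMBRL`. After each episode, every vehicle hands its latest trajectory to the vehicles within distance $d$. It then fits a dynamics model to the pooled data and optimizes against the worst model in a confidence set, following `CPPO` [2]. For $k$ episodes of length $H$, the leading statistical term of their group PAC bound, per vehicle, is
$$\sqrt{C\chi\ln|\mathcal M|/(IkH)}.\tag{1}$$

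The derivation assumes that the pooled transitions are independent draws from the true dynamics. The exchange rule does not provide this. A trajectory is received only if it ends near the receiver, and its endpoint is decided by the very transitions being estimated. Vehicles that clear an intersection hear from other vehicles that cleared it. Sending older episodes would remove the bias if locations were redrawn independently in every episode. It does not do so when vehicles keep their locations or adapt their routes to their experience.

Standard tools control such selection at the expense of the speed-up. A union bound over the possible sets of senders leaves an error of order $k^{-1/2}$, however large the fleet is. Consensus averaging has the same limitation (Remark 1). It is therefore unclear whether any method attains (1) on the networks that vehicles actually form.

In this paper, we answer this question with matching upper and lower bounds, summarized in Table 1. Our contributions are as follows.

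- We prove a concentration inequality for the data that reach a vehicle through an arbitrary data-dependent sequence of clique partitions (Theorem 1). It reduces the selection error from order $k^{-1/2}$ to $(\ln\chi)/k$. This is optimal even for simultaneous confidence intervals on a single mean.
- We propose Light-Cone Pessimistic MBRL (`LC-PMBRL`), which needs no knowledge of the mobility, the behavior policies or the coverage. For both coverage notions used in [1], it is minimax optimal among all communication protocols (Theorems 2 and 3).
- We determine the minimax rates of the exchange rule of [1] (Theorem 4). No learner attains (1) with that rule, even when episodes are independent and identically distributed (i.i.d.).

**Table 1.** Suboptimality per vehicle for $H=1$ and a fixed discount factor, capped at 1. Here $L=\ln|\mathcal M|$, $\xi=\chi L/(Ik)$ and $\zeta=\sqrt\xi+\chi/k$.

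| Setting | Density-ratio coverage | Model-based coverage |
|---|---|---|
| Data-independent graph, Eq. (1) | $\sqrt{C\xi}$ | $\sqrt{C\xi}$ |
| Exchange rule of [1], i.i.d. episodes (Theorem 4) | $\min\{\sqrt{CL/k},\,C\zeta\}$ | $\sqrt{C\min\{L/k,\zeta\}}$ |
| Best protocol, arbitrary mobility (Theorem 3) | $\sqrt{C\xi}+C(\ln\chi)/k$ | $\sqrt{C\xi+C(\ln\chi)/k}$ |

Section 2 reviews related works, and Section 3 formulates the problem. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Works

### 2.1 Cooperative Reinforcement Learning over Networks

Clique covers appear in the group regret bounds of [3], [4] and in the group PAC bound of [1]. Collaborative gains are also known for federated offline learning with a server [5] and for Q-learning over time-varying networks [6]. To our knowledge, none of these analyses accounts for links that depend on the transitions being shared. Lobel, Ozdaglar and Feijer [7] allow state-dependent links in distributed optimization, but study convergence rather than statistical selection.

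Our lower bounds do not contradict Theorem 1 of [1] as stated, since it assumes i.i.d. pooled data and contains further terms that do not vanish. They concern the system that the theorem is meant to describe.

### 2.2 Pessimism and Learning from Selected Data

`CPPO` [2] gives PAC guarantees for general model classes under partial coverage, and [8] develops a mirror-ascent version. Corruption of offline data is studied in [9]. Learning from untrusted batches [10] and Byzantine-robust reinforcement learning [11] let an adversary control entire agents. With a constant fraction of such agents, an error of order $k^{-1/2}$ remains. Information-theoretic bounds on selection bias [12] give the same order here. We improve on it by using the fact that links cannot depend on future data.

Several ingredients are classical. The light cone is Lamport's causal past [13]. Our potential function resembles the weight-sharing potential for switching experts [14], and telescoping entropy increments is a standard device for random walks [15]. We also use Scheffé sets [16], inverse-inclusion weights [17] and Assouad's method [18]. The new step is a choice of weights for which the potential and entropy arguments apply together.

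## 3 Preliminaries and System Model

### 3.1 Preliminaries

The $I$ vehicles act in parallel copies of a Markov Decision Process (MDP) with known rewards in $[0,1]$, initial distribution $\mu_0$ and discount factor $\gamma\in(0,1)$. The unknown dynamics $T^\star$ belong to a known finite class $\mathcal M$. The state and action spaces are arbitrary, and the models have densities with respect to a common measure. We assume that maximizing policies exist; near-maximizers serve equally well.

Let $V_T^\pi$ be the value of policy $\pi$ under model $T$. Let $\pi^*$ be optimal under $T^\star$, with normalized discounted occupancy $d^*$. Write
$$D_{T,T'}(s,a)=\mathrm{TV}\big(T(\cdot|s,a),T'(\cdot|s,a)\big),\qquad D_T=D_{T,T^\star}.$$

**Definition 1 (Partial coverage [1], [2]).** For a measure $\rho$ on state-action pairs, the density-ratio and model-based coefficients are
$$C_\infty=\sup_{s,a}\frac{d^*(s,a)}{\rho(s,a)},\qquad C_2=\max_{T\in\mathcal M}\frac{\mathbb E_{d^*}D_T^2}{\mathbb E_\rho D_T^2},$$
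with $0/0=0$. Always $C_2\le C_\infty$.

### 3.2 System Model

In round $t=1,\dots,k$, each vehicle $j$ drives an episode $X_{t,j}$ of $H$ transitions. The fleet is then partitioned into at most $\chi$ *cells*, and vehicles in range exchange messages. Members of a cell are mutually in range and know the membership of their cell. We write $B_t(j)$ for the cell of $j$ and $\mathcal F_t$ for the history through round $t$.

The partition of round $t$ may depend in any way on $\mathcal F_{t-1}$, on the episodes of round $t$ and on further randomness. This *mobility rule* is unknown to the vehicles.

Cells lose only a constant factor for planar graphs with range $d$. Take them to be the occupied squares of a grid with side $d/\sqrt2$. Distinct squares whose indices agree modulo 3 are more than $d$ apart. Hence $\chi$ is at most nine times the independence number, and so at most nine times the clique cover number used in [1].

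A *protocol* specifies arbitrary messages and a final policy $\hat\pi_i$ for each vehicle. Under the *latest-episode rule* of [1], the message of $j$ in round $t$ is $X_{t,j}$. The group suboptimality is
$$\Delta_G=\sum_{i=1}^I\big(V_{T^\star}^{\pi^*}-V_{T^\star}^{\hat\pi_i}\big).$$

### 3.3 Theoretical Motivation

Pooling can be worse than driving alone. Consider a single decision, with reward 1 on success and two actions that are each played with probability $1/2$. The action *go* succeeds with probability $2/3$, and its success and failure end at two different sites. The action *yield* succeeds with probability $7/10$ and always ends at a third site. The sites are mutually out of range.

Under the latest-episode rule, a vehicle records on average $q(1+(I-1)q)$ episodes per round from a site of probability $q$. Taking $q=1/3$ and $q=1/6$, the pooled success frequency of *go* converges to
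$$\frac{4I+8}{5I+13},$$
which exceeds $7/10$ for every $I\ge3$. The estimate for *yield* is consistent. With any confidence set that shrinks to the pooled frequencies, every vehicle eventually chooses the worse action.

## 4 The `LC-PMBRL` Algorithm

### 4.1 Light-Cone Weights

Vehicles relay all episodes and cell lists that they know to their cell. Let $R_t^i$ be the set of vehicles whose round-$t$ episode reaches $i$ by the end of round $k$. These sets, the *light cone* of $i$, satisfy
$$R_k^i=B_k(i),\qquad R_{t-1}^i=\bigcup_{j\in R_t^i}B_{t-1}(j)\quad(2\le t\le k).$$

Let $W_t$ be the matrix that averages a vector over each cell of round $t$. It is symmetric and doubly stochastic. By convention $B_0(j)=[I]$. With $\mathbf 1_i$ the $i$-th basis vector, define the probability vectors
$$u_k^i=W_k\mathbf 1_i,\qquad u_{t-1}^i=W_{t-1}u_t^i\quad(1\le t\le k).\tag{2}$$
For $t\ge1$, the support of $u_t^i$ is $R_t^i$.

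Consensus averaging would give episode $X_{t,j}$ the weight $u_t^i(j)$. We instead use $u_{t-1}^i(j)$, which is constant on cells formed *before* the episode was driven. Some of this weight falls on episodes that never arrive. The missing weight is
$$e_i=\sum_{t=1}^k\sum_{j\notin R_t^i}u_{t-1}^i(j).$$
We also discard unusually small cells. Set
$$v_i=\frac1k\sum_{t=1}^k\sum_j\frac{u_{t-1}^i(j)}{|B_{t-1}(j)|},\qquad n_i=\Big\lceil\frac1{2v_i}\Big\rceil\in[I],$$
$$w_{t,j}^i=u_{t-1}^i(j)\,\mathbb I\{|B_{t-1}(j)|\ge n_i\}.\tag{3}$$
Vehicle $i$ can compute all of these, because it receives the list $B_{t-1}(j)$ for every $j\in R_t^i$ and $t\ge2$.

For a function $Z$ of an episode, define the full and the observed sums
$$S_i[Z]=\sum_{t=1}^k\sum_{j=1}^Iw^i_{t,j}Z(X_{t,j}),\qquad \hat S_i[Z]=\sum_{t=1}^k\sum_{j\in R_t^i}w^i_{t,j}Z(X_{t,j}).$$
They satisfy
$$|S_i[Z]-\hat S_i[Z]|\le e_i\|Z\|_\infty.\tag{4}$$

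### 4.2 Constrained Pessimistic Policy Optimization

To limit the influence of missing episodes, we use clipped tests at several scales. For $T\ne T'$, choose a set of next states $A=A_{T,T'}(s,a)$ with
$$T'(A|s,a)-T(A|s,a)=D_{T,T'}(s,a),$$
and take $A_{T',T}$ to be its complement. For an episode $X=(s_h,a_h,s_h')_{h\le H}$ and $\lambda\in(0,1]$, let
$$Y^\lambda_{T,T'}(X)=\sum_{h=1}^H\min\{\lambda,D_{T,T'}\}\Big(\mathbb I\{s_h'\in A\}-\frac{T(A)+T'(A)}2\Big),$$
where each summand is evaluated at $(s_h,a_h)$. Then $|Y^\lambda_{T,T'}|\le\lambda H$ and $Y^\lambda_{T',T}=-Y^\lambda_{T,T'}$.

Let $J=1+\lceil\log_2(IkH)\rceil$, let $\mathcal J=\{1,\frac12,\dots,2^{1-J}\}$, and let $\Lambda=\ln(2|\mathcal M|JI^2/\delta)$. The constraint set of vehicle $i$ is
$$\mathcal M_i=\Big\{T\in\mathcal M:\ \hat S_i[Y^\lambda_{T,T'}]\le\frac{\Lambda}{2n_i}+\lambda He_i\ \text{ for all }T'\ne T,\ \lambda\in\mathcal J\Big\}.\tag{5}$$

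**Algorithm 1 (`LC-PMBRL`, vehicle $i$).**

1. In every round, send all known episodes and cell lists to the current cell.
2. After round $k$, compute the weights (2)–(3) and the set (5).
3. Return $\hat\pi_i\in\arg\max_\pi\min_{T\in\mathcal M_i}V_T^\pi$, or any policy if $\mathcal M_i$ is empty.

## 5 Theoretical Guarantees of `LC-PMBRL`

### 5.1 Methodology

Our assumptions concern what each vehicle drives. They place no condition on what it receives.

**Assumption 1 (Parallel episodes).** Given $\mathcal F_{t-1}$, the episodes of round $t$ are independent. Each next state has law $T^\star(\cdot|s,a)$ given $\mathcal F_{t-1}$ and its episode up to the pair $(s,a)$.

**Assumption 2 (Data distribution).** There is a measure $\rho$ such that, for all $t$ and $j$, the expected empirical state-action distribution of $X_{t,j}$ given $\mathcal F_{t-1}$ is at least $\rho$.

The measure $\rho$ may have mass below one, so behavior policies can differ and adapt. We write $\mathbb E_\rho$ for integration against it. Below it is applied only to functions of $D_T$, so coordinates on which $D_T$ does not depend, such as a persistent location, need not be covered.

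We analyze the weights in three steps.

#### 5.1.1 Bounding the missing weight

Fix $i$ and omit it from the notation. The vectors $u_t$ and $u_{t-1}$ give the same mass to each cell of round $t-1$, and $u_{t-1}$ is constant on these cells. With $\mathrm{Ent}$ denoting Shannon entropy, it follows that
$$\mathrm{Ent}(u_{t-1})-\mathrm{Ent}(u_t)=\sum_{j\in R_t}u_t(j)\ln\frac{u_t(j)}{u_{t-1}(j)}\ge-\ln u_{t-1}(R_t)\ge1-u_{t-1}(R_t).$$
The first inequality is Jensen's. Since $u_0$ is uniform on $[I]$ and $u_k$ is uniform on $B_k(i)$, summing over $t$ gives
$$e_i\le\ln\frac I{|B_k(i)|}.$$
The average of the right side over $i$ is the entropy of a distribution on at most $\chi$ cells. It is therefore at most $\ln\chi$.

#### 5.1.2 Bounding the cell sizes

Discarded cells have $1/|B|>2v_i$. By Markov's inequality they carry at most half of the total weight $k$, so $S_i[1]\ge k/2$.

Double stochasticity gives $\sum_iu^i_{t-1}(j)=1$ for every $j$. Moreover, $\sum_j1/|B_{t-1}(j)|$ is the number of cells. Hence $\sum_iv_i\le\chi$ and $\sum_i1/n_i\le2\chi$.

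#### 5.1.3 Bounding the weighted sum

The weights depend on later partitions, and hence on the episodes that they multiply. We handle this with a potential whose total mass no partition can change.

Suppose that $\mathbb E[e^{Z(X_{t,j})}\mid\mathcal F_{t-1}]\le1$ for all $t,j$. Fix $n\in[I]$ and put
$$\bar Z_t(j)=\mathbb I\{|B_{t-1}(j)|\ge n\}\,\frac n{|B_{t-1}(j)|}\sum_{l\in B_{t-1}(j)}Z(X_{t,l}).$$
The cell and the coefficient of the sum are $\mathcal F_{t-1}$-measurable, and the coefficient lies in $[0,1]$. Conditional independence and Jensen's inequality give $\mathbb E[e^{\bar Z_t(j)}\mid\mathcal F_{t-1}]\le1$.

Using coordinatewise products and exponentials, define
$$\psi_0\equiv1/I,\qquad\psi_t=W_t\big(\psi_{t-1}e^{\bar Z_t}\big).$$
Whatever partition is chosen in round $t$,
$$\sum_j\psi_t(j)=\sum_j\psi_{t-1}(j)e^{\bar Z_t(j)}.$$
Since $\psi_{t-1}$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\sum_j\psi_k(j)\le1$. Thus, with probability at least $1-\delta/I$, we have $\psi_k(i)\le I/\delta$ for all $i$.

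On the other hand, concavity of the logarithm gives $\ln\psi_t\ge W_t(\ln\psi_{t-1}+\bar Z_t)$ in every coordinate. Iterating,
$$\ln\psi_k(i)\ge-\ln I+\sum_{t=1}^k\langle u_t^i,\bar Z_t\rangle.$$
By (2) and the symmetry of $W_{t-1}$,
$$\langle u_t^i,\bar Z_t\rangle=n\sum_ju^i_{t-1}(j)\,\mathbb I\{|B_{t-1}(j)|\ge n\}\,Z(X_{t,j}).$$
A union bound over $n\in[I]$ lets us take $n=n_i$ for each $i$. This proves the following result.

**Theorem 1 (Light-cone inequality).** *Suppose that the observations of each round are independent given the past. For every mobility rule with at most $\chi$ cells,*
$$S_i[1]\ge\frac k2\ \text{ for all }i,\qquad\frac1I\sum_i\frac1{n_i}\le\frac{2\chi}I,\qquad\frac1I\sum_ie_i\le\ln\chi.$$
*If $\mathbb E[e^{Z(X_{t,j})}\mid\mathcal F_{t-1}]\le1$ for all $t,j$, then with probability at least $1-\delta$,*
$$S_i[Z]\le\frac{\ln(I^2/\delta)}{n_i}\qquad\text{for all }i.$$

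The theorem is not specific to reinforcement learning. It applies to any bounded fleet statistic, such as a collision rate.

**Corollary 1.** *Let the $X_{t,j}\in[0,1]$ be conditionally independent with conditional mean $\mu$. Put $\hat\mu_i=\hat S_i[X]/S_i[1]$ and $\Lambda'=\ln(2I^3/\delta)$. With probability at least $1-\delta$, for all $i$,*
$$|\hat\mu_i-\mu|\le\sqrt{\frac{\Lambda'}{n_ik}}+\frac{2e_i}k.$$
*The average of the right side over $i$ is at most $\sqrt{2\chi\Lambda'/(Ik)}+2(\ln\chi)/k$.*

*Proof.* For $n\in[I]$, let $\kappa_n=4\sqrt{\Lambda'/(nk)}$. By Lemma 5(a), Theorem 1 applies to each of the $2I$ functions $\pm\kappa_n(X-\mu)-\kappa_n^2/8$. Use failure probability $\delta/(2I)$ for each. Take $n=n_i$, divide by $\kappa_nS_i[1]$, and use $S_i[1]\ge k/2$ and (4). ∎

Appendix C shows that the term $(\ln\chi)/k$ cannot be improved.

**Remark 1.** The shift from $u_t^i$ to $u^i_{t-1}$ matters. Let the observations be fair coins, and let each vehicle's cell be determined by its own running sum, so that $\chi\le k+1$. Consensus averaging then only averages equal sums, and its error is of order $k^{-1/2}$ for every $I$. The average error in Corollary 1 is $O((\ln k)/k)$ for large $I$.

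### 5.2 PAC Bound of Each Agent

For $T\ne T^\star$ and $\lambda\in\mathcal J$, define
$$\varphi=\min\{\lambda,D_T\}\,D_T,\qquad\Phi(X)=\sum_h\varphi(s_h,a_h)\in[0,\lambda H].$$
We apply Theorem 1 to two functions,
$$Z=2Y^\lambda_{T^\star,T}+\frac\Phi2,\qquad Z'=\frac{\mathbb E_\rho\varphi}{2\lambda}-\frac\Phi{\lambda H}.$$

To check its hypothesis for $Z$, let $\omega_h=\min\{\lambda,D_T\}$ and $\nu_h=\mathbb I\{s_h'\in A\}-T^\star(A)$, where $A=A_{T^\star,T}(s_h,a_h)$. Then
$$Z=\sum_h\Big(2\omega_h\nu_h-\frac{\omega_hD_T}2\Big)\le\sum_h\Big(2\omega_h\nu_h-\frac{\omega_h^2}2\Big).$$
Each $\nu_h$ is conditionally centered and lies in an interval of length one. Applying Lemma 5(a) step by step gives $\mathbb E[e^Z\mid\mathcal F_{t-1}]\le1$. For $Z'$, the hypothesis follows from Assumption 2 and the inequality $e^{-x}\le1-x/2$ on $[0,1]$.

By a union bound, with probability at least $1-\delta$,
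$$S_i[Z]\le\Lambda/n_i\quad\text{and}\quad S_i[Z']\le\Lambda/n_i\qquad\text{for all }i,T,\lambda.\tag{6}$$
We work on this event.

#### 5.2.1 The true model is retained

Since $\Phi\ge0$, (6) gives $S_i[Y^\lambda_{T^\star,T}]\le\Lambda/(2n_i)$. By (4), $T^\star\in\mathcal M_i$.

#### 5.2.2 Retained models are accurate

Let $T\in\mathcal M_i\setminus\{T^\star\}$. By (4) and (5),
$$S_i[Y^\lambda_{T,T^\star}]\le\frac\Lambda{2n_i}+2\lambda He_i.$$
Antisymmetry gives $\Phi=2Z+4Y^\lambda_{T,T^\star}$, so
$$S_i[\Phi]\le4\Lambda/n_i+8\lambda He_i.$$
Combining this with the second inequality in (6) and $S_i[1]\ge k/2$ yields
$$\mathbb E_\rho\varphi\le\sigma_i+\lambda\tau_i,\qquad\sigma_i=\frac{16\Lambda}{n_ikH},\quad\tau_i=\frac{4\Lambda}{n_ik}+\frac{32e_i}k.\tag{7}$$

#### 5.2.3 From model error to suboptimality

Taking $\lambda=1$ in (7) gives
$$\mathbb E_{d^*}D_T\le\sqrt{C_2(\sigma_i+\tau_i)}.$$

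For density-ratio coverage, note that $D_T\le\varphi/\lambda+\lambda/4$ pointwise. Therefore
$$\mathbb E_{d^*}D_T\le C_\infty\sigma_i/\lambda+C_\infty\tau_i+\lambda/4.$$
We have $C_\infty\sigma_i\ge1/(IkH)$. If $C_\infty\sigma_i\le1$, the grid $\mathcal J$ therefore contains a $\lambda$ between $\sqrt{C_\infty\sigma_i}$ and twice that value. This gives
$$\mathbb E_{d^*}D_T\le\tfrac32\sqrt{C_\infty\sigma_i}+C_\infty\tau_i,$$
and the same bound is trivial if $C_\infty\sigma_i>1$.

Finally, $T^\star\in\mathcal M_i$ implies
$$V^{\hat\pi_i}_{T^\star}\ge\min_{T\in\mathcal M_i}V_T^{\hat\pi_i}\ge\min_{T\in\mathcal M_i}V_T^{\pi^*}.$$
Lemma 4 now gives the bound for each agent.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every vehicle satisfies*
$$V^{\pi^*}_{T^\star}-V^{\hat\pi_i}_{T^\star}\le\frac1{(1-\gamma)^2}\min\Big\{\tfrac32\sqrt{C_\infty\sigma_i}+C_\infty\tau_i,\ \sqrt{C_2(\sigma_i+\tau_i)}\Big\}.$$

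### 5.3 Group PAC Bounds

Both expressions in Lemma 1 are concave and increasing in $(\sigma_i,\tau_i)$. Averaging over $i$ with Jensen's inequality and Theorem 1 proves the group guarantee.

**Theorem 2 (PAC bound for `LC-PMBRL`).** *Let Assumptions 1 and 2 hold, and put*
$$\sigma=\frac{32\chi\Lambda}{IkH},\qquad\tau=\frac{8\chi\Lambda}{Ik}+\frac{32\ln\chi}k.$$
*For every mobility rule with at most $\chi$ cells, with probability at least $1-\delta$,*
$$\frac{\Delta_G}I\le\frac1{(1-\gamma)^2}\min\Big\{\tfrac32\sqrt{C_\infty\sigma}+C_\infty\tau,\ \sqrt{C_2(\sigma+\tau)}\Big\}.$$

Optimality of $\pi^*$ was not used, so the bound holds simultaneously for all comparator policies with their own coefficients. The inclusion $T^\star\in\mathcal M_i$ does not use Assumption 2. Each vehicle's pessimistic value is thus a valid lower bound on its true value even without coverage.

## 6 Hard Instances and Minimax Rates

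Fix $\gamma$, and let $\gtrsim$ and $\asymp$ hide factors that depend only on $\gamma$. Throughout this section,
$$2\le\chi\le I,\qquad C\ge4,\qquad N\ge IkH,\qquad L=\ln N,\qquad\xi=\frac{\chi L}{Ik}.$$

An *instance* consists of an MDP, a model class with $|\mathcal M|\le N$, behavior satisfying Assumptions 1 and 2, and a mobility rule with at most $\chi$ cells. Let $\mathcal R_\infty$ be the infimum over protocols of the supremum of $\mathbb E\Delta_G/I$ over instances with $C_\infty\le C$. Define $\mathcal R_2$ in the same way with $C_2\le C$.

### 6.1 A Family of Hard Instances

A state is a pair $(x,y)$. The context $x\in\{0,\dots,m\}$ never changes within an episode. Initially, each $x\ge1$ has probability $q\le1/m$, context 0 has the remaining probability, and $y$ is an independent fair bit. The reward is $\mathbb I\{y=1\}$.

Models are indexed by $\theta\in\{\pm1\}^m$, with $\theta_0=1$ fixed. For $\varepsilon\le1/4$, the actions are as follows.

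- A sign $a\in\{\pm1\}$ draws $y'\sim\mathrm{Ber}(\frac12+\varepsilon a\theta_x)$.
- *Idle* sets $y'=\varnothing$.
- *Probe* sets $y'$ to one of two unrewarded symbols that reveal $\theta_x$.

The optimal policy always plays $\theta_x$. Any other first action loses at least $2\gamma\varepsilon$.

Independently, each episode is *active* with probability $p$ and otherwise idles throughout. We use two behaviors.

- In the *sign instance*, an active episode plays independent uniform signs. Then $\rho(x,y,a)\ge\mu_0(x)p/4$ for all bits $y$ and signs $a$, so $C_\infty\le4/p$.
- In the *probe instance*, an active episode always probes. If two models differ on contexts of total probability $P$, then $\mathbb E_{d^*}D_T^2=4\varepsilon^2P$ and $\mathbb E_\rho D_T^2=pP$. Hence $C_2=4\varepsilon^2/p$.

In all our constructions, distinct cells are out of range of each other. The partitions depend only on contexts and activity indicators, which are independent of $\theta$.

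Let $U_{i,x}$ be the number of active episodes in context $x$ that can influence vehicle $i$. For a general protocol, these are the episodes in its light cone. Under the latest-episode rule, they are the episodes that it drove or received.

Draw $\theta$ uniformly and fix $x\ge1$. Condition on the contexts, the activity indicators, the other coordinates of $\theta$ and the protocol's randomness. The output of $i$ then depends on $\theta_x$ only through those $U_{i,x}$ episodes. The total variation distance between its two possible laws is at most $\mathbb I\{U_{i,x}>0\}$. In the sign instance it is also at most $\sqrt{8\varepsilon^2HU_{i,x}}$, by Lemma 5(b).

If this distance has expectation at most $1/2$ for all $i$ and $x$, the first action in context $x$ is wrong with probability at least $1/4$. Consequently
$$\mathbb E\Delta_G/I\ge\gamma\varepsilon mq/2.\tag{8}$$

**Lemma 2.** *Let $2^m\le N$, and fix a mobility rule as above.*

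*(a) Suppose that $\Pr(U_{i,x}>0)\le1/2$ for all $i,x$ whenever $pq\le z$. Then the two minimax risks are $\gtrsim\min\{1,Cmz\}$ and $\gtrsim\min\{1,\sqrt{Cmz}\}$, respectively.*

*(b) Suppose that $\mathbb EU_{i,x}\le\bar U$ for all $i,x$ when $p=4/C$ and $q=1/m$. Then the density-ratio risk is $\gtrsim\min\{1,(H\bar U)^{-1/2}\}$.*

*Proof.* Apply (8). For the first bound in (a), use the sign instance with $p=4/C$, $\varepsilon=1/4$ and $q=\min\{1/m,z/p\}$. For the second, use the probe instance with $q=1/m$, $p=\min\{1,mz\}$ and $\varepsilon=\min\{1/4,\sqrt{Cp}/2\}$. For (b), use the sign instance with $\varepsilon=\min\{1/4,(32H\bar U)^{-1/2}\}$ and Jensen's inequality. ∎

### 6.2 Arbitrary Protocols

**Static cells.** Take $m=\lfloor\log_2N\rfloor$ and $\chi$ fixed cells of size at most $2I/\chi$. Then $\mathbb EU_{i,x}\le2Ikpq/\chi$. Lemma 2(b) gives the lower bound $\min\{1,\sqrt{C\xi/H}\}$ on $\mathcal R_\infty$. Lemma 2(a) with $z=\chi/(4Ik)$ gives $\min\{1,C\xi\}$ for $\mathcal R_\infty$ and $\min\{1,\sqrt{C\xi}\}$ for $\mathcal R_2$.

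**Cells that remember.** The remaining terms come from sorting vehicles by their experience.

**Lemma 3.** *Suppose that some episodes carry a mark in $[m]$, and that two vehicles share a cell exactly when they have collected the same set of marks so far. Then every mark in the light cone of $i$ has been collected by $i$ itself.*

*Proof.* We show by backward induction that the round-$t$ mark set of each $j\in R_t^i$ is contained in the final mark set of $i$. At $t=k$ the two sets are equal. A vehicle in $R^i_{t-1}$ has the same round-$(t-1)$ set as some vehicle in $R^i_t$, and sets only grow. ∎

Take $m=\lfloor\log_2\chi\rfloor$, and mark each active episode in a context $x\ge1$ by $x$. The rule of Lemma 3 uses at most $\chi$ cells and gives $\Pr(U_{i,x}>0)\le kpq$. Lemma 2(a) therefore applies with $z=1/(2k)$.

For the upper bounds, apply Theorem 2 with $\delta=1/(IkH)\le\xi$, so that $\Lambda=O(L)$. Together with the trivial bound $\Delta_G/I\le1/(1-\gamma)$, this proves our main result.

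**Theorem 3 (Minimax rates over all protocols).**
$$\mathcal R_\infty\asymp\min\Big\{1,\ \sqrt{\frac{C\xi}H}+C\xi+\frac{C\ln\chi}k\Big\},\qquad\mathcal R_2\asymp\min\Big\{1,\ \sqrt{C\xi+\frac{C\ln\chi}k}\Big\}.$$

Under density-ratio coverage, (1) is attainable up to terms of order $1/k$. Under model-based coverage, no protocol reduces the required number of rounds by more than a factor of order $L/\ln\chi$ in the worst case, however large the fleet is. The lower bounds hold even if the vehicles know the behavior and the mobility rule.

### 6.3 The Latest-Episode Rule

We now restrict to *reset instances*. Here $H=1$, transitions are i.i.d. across vehicles and rounds, and the cell is a known function of the next state with at most $\chi$ values. Let $\mathcal R_\infty^{\rm late}$ and $\mathcal R_2^{\rm late}$ be the minimax risks on these instances under the latest-episode rule, with arbitrary output rules. Assume also that $N\ge2^\chi$.

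Let $m$ be a multiple of $\chi-1$. Assign the next state $(x,y')$ to cell 0 if $x=0$ or $y'=\varnothing$, and to cell $1+(x\bmod(\chi-1))$ otherwise. To receive an active episode in context $x$, a vehicle must itself end in the corresponding cell. Thus
$$\mathbb EU_{i,x}\le kpq\Big(1+\frac{Impq}{\chi-1}\Big).\tag{9}$$

First let $m$ be the largest multiple of $\chi-1$ not exceeding $\log_2N$, so that $m\asymp L$. By (9) and Lemma 2(b),
$$\mathcal R^{\rm late}_\infty\gtrsim\min\{1,\sqrt{CL/k},\,C\sqrt\xi\}.$$
Lemma 2(a) applies with $z=\min\{1/(4k),\sqrt{(\chi-1)/(4Ikm)}\}$ and gives
$$\mathcal R_2^{\rm late}\gtrsim\min\Big\{1,\sqrt{C\min\{L/k,\sqrt\xi\}}\Big\}.$$

Next let $m=\chi-1$. Now $U_{i,x}>0$ only if $i$ itself drove an active episode in context $x$. Lemma 2(a) with $z=1/(2k)$ gives the further bounds $\min\{1,C\chi/k\}$ and $\min\{1,\sqrt{C\chi/k}\}$. Appendix B proves matching upper bounds, and we obtain the following.

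**Theorem 4 (Minimax rates of the latest-episode rule).** *Let $N\ge\max\{Ik,2^\chi\}$ and $\zeta=\sqrt\xi+\chi/k$. Then*
$$\mathcal R^{\rm late}_\infty\asymp\min\Big\{1,\sqrt{\frac{CL}k},\ C\zeta\Big\},\qquad\mathcal R^{\rm late}_2\asymp\min\Big\{1,\sqrt{\frac{CL}k},\ \sqrt{C\zeta}\Big\}.$$

Coverage is paid for twice, because both the sender and the receiver must reach the rarely visited region. Under density-ratio coverage, this rule gains only a constant factor over driving alone until $I$ exceeds $C\chi$. Under model-based coverage, its error decreases no faster than $I^{-1/4}$.

## 7 Conclusion and Discussion

We have determined how much vehicles can learn from one another when their experience decides whom they meet. Pooling the latest episodes can fail, and no estimator recovers the clique-cover rate from that exchange rule. Relaying with light-cone weights is optimal among all protocols. Its cost for arbitrary data-dependent mobility is that of losing a fraction $(\ln\chi)/k$ of the data.

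Several limitations remain. We have not optimized the dependence on $\gamma$. Like `CPPO`, the algorithm solves a max-min problem over the model class, and we make no claim about its running time. Relaying all episodes is expensive, although for a single statistic it suffices to relay sums and sizes over the at most $\chi^2k$ intersections of consecutive cells. Finally, cells cover planar range graphs, and connected components can serve as cells in any graph if messages are forwarded within a round. We leave open the sharp rate for non-geometric graphs with one hop per round and no known clique partition.

## Appendix A: Useful Lemmas

**Lemma 4 (Simulation lemma).** *For every model $T$,* $|V_T^{\pi^*}-V_{T^\star}^{\pi^*}|\le(1-\gamma)^{-2}\,\mathbb E_{d^*}D_T$.

*Proof.* Couple the two processes maximally at each transition. They first separate at transition $h\ge0$ with probability at most $\mathbb E_{T^\star}D_T(s_h,a_h)$. Such a separation changes the return by at most $\gamma^{h+1}/(1-\gamma)$. Sum over $h$. ∎

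**Lemma 5 (Standard inequalities [18], [19]).**

*(a) If $\nu$ is centered and lies in an interval of length one, then $\mathbb Ee^{\kappa\nu}\le e^{\kappa^2/8}$ for all real $\kappa$.*

*(b) Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $\varepsilon\le1/4$,*
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\varepsilon)\,\|\,\mathrm{Ber}(\tfrac12-\varepsilon)\big)=2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2.$$

*(c) Consider $M$ sums, each of independent centered terms bounded by $b$ and of total variance at most $V$. The expected maximum of their absolute values is at most $\sqrt{2V\ln(2M)}+b\ln(2M)$.*

*(d) If $K\sim\mathrm{Bin}(k,P)$, then $\mathbb E[P/(K+1)]=(1-(1-P)^{k+1})/(k+1)\le1/k$.*

## Appendix B: Upper Bounds in Theorem 4

A vehicle attains $\min\{1,\sqrt{CL/k}\}$ from its own data, by Theorem 2 with $I=\chi=1$. It remains to attain $C\zeta$ and $\sqrt{C\zeta}$. We may assume $|\mathcal M|\ge2$.

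Fix a vehicle $i$. Let $P_c$ be the probability of cell $c$, and let $K_c$ be the number of rounds in which $i$ ends there. Put $K_0=\lceil\sqrt{Lk/(I\chi)}\rceil$. For a function $g$ of a transition with $|g|\le1$, the vehicle can compute
$$\hat g=\sum_{c:\,K_c\ge K_0}\frac1{(I-1)K_c}\sum_{t:\ i\text{ ends in }c}\ \sum_{j\ne i}g(X_{t,j})\,\mathbb I\{X_{t,j}\text{ ends in }c\}.$$

Condition on the episodes of $i$. The summands are independent and bounded by $1/((I-1)K_0)$. The variance and the bias of $\hat g$ are at most
$$\sum_{c:\,K_c\ge K_0}\frac{P_c}{(I-1)K_c}\qquad\text{and}\qquad\sum_{c:\,K_c<K_0}P_c,$$
respectively. For $K\ge1$ we have $1/K\le2/(K+1)$, and always $\mathbb I\{K<K_0\}\le K_0/(K+1)$. By Lemma 5(d), the two bounds have expectations at most $4\chi/(Ik)$ and $\chi K_0/k\le\zeta$.

Apply this to
$$g_{T,T'}=\mathbb I\{s'\in A_{T,T'}\}-T(A_{T,T'}|s,a),\qquad\mathcal E=\max_{T\ne T'}|\hat g_{T,T'}-\mathbb Eg_{T,T'}|.$$
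Since $L/(IK_0)\le\sqrt\xi$, Lemma 5(c) and Jensen's inequality give $\mathbb E\mathcal E=O(\zeta)$.

Let $\mathrm{pen}(T)=\max_{T'\ne T}\hat g_{T,T'}$. We have $\mathbb Eg_{T^\star,T'}=0$ and $\mathbb Eg_{T,T^\star}\ge\mathbb E_\rho D_T$. Hence $\mathrm{pen}(T^\star)\le\mathcal E$, and $\mathrm{pen}(T)\ge\mathbb E_\rho D_T-\mathcal E$ for every $T$. For $\kappa>0$, output
$$\hat\pi_i\in\arg\max_\pi\min_{T\in\mathcal M}\big\{(1-\gamma)^2V_T^\pi+\kappa\,\mathrm{pen}(T)\big\}.$$
Comparing with $\pi^*$ and using Lemma 4,
$$(1-\gamma)^2\big(V^{\pi^*}_{T^\star}-V^{\hat\pi_i}_{T^\star}\big)\le\max_T\big\{\mathbb E_{d^*}D_T-\kappa\,\mathbb E_\rho D_T\big\}+2\kappa\mathcal E.$$

If $C_\infty\le C$, take $\kappa=C$. The maximum is then at most zero, and the expected bound is $O(C\zeta)$. If $C_2\le C$, then $D_T^2\le D_T$ gives
$$\mathbb E_{d^*}D_T\le\sqrt{C\,\mathbb E_\rho D_T}\le\kappa\,\mathbb E_\rho D_T+\frac C{4\kappa}.$$
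Taking $\kappa=\sqrt{C/\zeta}$ gives $O(\sqrt{C\zeta})$. ∎

## Appendix C: Sharpness for a Single Mean

**Proposition 1.** *Let $2\le\chi\le I$. Suppose that vehicles observe i.i.d. Bernoulli variables and output intervals. Suppose that, for every mean and every mobility rule with at most $\chi$ cells, all intervals contain the mean with probability at least $127/128$. Then on some instance the expected average length is at least $\min\{\lfloor\log_2\chi\rfloor,k\}/(64k)$.*

*Proof.* Let $m=\min\{\lfloor\log_2\chi\rfloor,k\}$. Each observation independently receives at most one mark, with each $x\in[m]$ having probability $1/(4k)$. Form cells as in Lemma 3. In world $F\subseteq[m]$, an observation equals 1 if its mark lies in $F$ and is a fair coin otherwise. Its mean is $\frac12+|F|/(8k)$.

Couple all worlds through the same marks, coins and protocol randomness. By Lemma 3, a vehicle with final mark set $G$ has the same output in worlds $\varnothing$ and $[m]\setminus G$. Outside an event $\Omega_G$ of probability at most $1/64$, every such vehicle therefore outputs, in world $\varnothing$, an interval of length at least $(m-|G|)/(8k)$.

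The number $N_G$ of these vehicles is binomial. By the Cauchy–Schwarz inequality, $\mathbb E[N_G\mathbb I_{\Omega_G}]\le(\mathbb EN_G+1)/8$. The sum over $G$ is at most $(I+\chi)/8\le I/4$.

By Markov's inequality, each vehicle has at most $m/2$ marks with probability at least $1/2$. In expectation, at least $I/4$ vehicles thus have intervals of length at least $m/(16k)$. ∎
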